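\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\tp}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CP}{\xrightarrow{p}}
\newcommand{\CD}{\xrightarrow{d}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Limiting Distributions of the Focused Weighted-Average Least Squares Estimator with Many Auxiliary Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all limiting distributions of the plug-in focused weighted-average least squares (FWALS) estimator of a linear focus when the auxiliary coefficients are unrestricted and their number $k_2$ may be proportional to the sample size $N$. The errors are independent and may be heteroskedastic. Each limit is a Gaussian variable plus the minimizer of a scalar hinge loss with an asymmetric $\ell_1$ penalty. The penalty is generated by regressors that are individually negligible or far from zero, and it is absent from the existing theory, which has fixed $k_2$ and local-to-zero coefficients. We show that the existing approximation remains valid for $k_2=o(\sqrt N)$ and can fail for $k_2\asymp\sqrt N$, and we give a necessary and sufficient condition for FWALS to be equivalent to full-model least squares. Nonlinear foci are covered under a growth condition. Examples show that neither this condition nor our fourth-moment condition can be relaxed in order.
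\end{abstract}

\noindent\textbf{Keywords:} Model averaging, Focused information criterion, Many regressors, Moving-parameter asymptotics

\section{Introduction}

A regression is often run to learn about one quantity, and the difficulty is to decide which controls should accompany it. Leaving out a control risks bias, and including it costs precision. Focused model averaging deals with this trade-off by combining sub-models with weights that minimize an estimate of the mean squared error of the quantity of interest. The idea goes back to \citet{CH03} and \citet{HC03}; see \citet{CH26} for a review.

Since the weights depend on the data, the resulting estimators are not asymptotically normal. \citet{HC03} obtained their limits in likelihood models, and \citet{Liu15}, \citet{Lu15} and \citet{Charkhi16} studied weights that minimize a plug-in asymptotic mean squared error (AMSE). \citet{Yin26} combined the plug-in approach with the semi-orthogonalization of \citet{Magnus10}. The resulting FWALS estimator needs $k_2$ weights rather than $2^{k_2}$, where $k_2$ is the number of auxiliary regressors. Theorem~3 of \citet{Yin26} gives its limiting distribution.

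That theorem holds $k_2$ fixed and takes every auxiliary coefficient to be of order $N^{-1/2}$. The appeal of FWALS, however, is that it can be computed with many controls, and some of those controls will usually have large effects. The question of growing dimension is an old one. \citet[Section~8.1]{HC03r} expected their approximations to remain adequate with $o(\sqrt N)$ parameters, and left this for further work.

This paper removes both restrictions. We show that every limit of the centered and scaled FWALS estimator has the form $G+S^*$. Here $G$ is the Gaussian limit of the full-model estimator, and $S^*$ minimizes
\[
\frac{s^2}{2}+\sum_{j\in\J}(v_j\gamma_j-sv_jZ_j)_++\ell_+s_++\ell_-s_-,
\]
where $s_\pm=\max(\pm s,0)$. The Gaussian variables $Z_j$ belong to the regressors that have a non-negligible loading on the focus and a local coefficient. All other regressors enter $S^*$ only through two constants $\ell_\pm\in[0,\infty]$. The limit in \citet{Yin26} is the case of finite $\J$ and $\ell_\pm=0$. The main technical step is a variance inequality, free of the dimension, which shows that the penalty is nonrandom.

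The new limits matter in simple designs. If about $\kappa\sqrt N$ pure noise regressors are added to a model with one relevant control, the correction that FWALS makes to least squares is soft-thresholded at a level proportional to $\kappa$. With more noise regressors than this, the gain from averaging disappears. In the other direction, we prove that the fixed-dimension approximation is valid for $k_2=o(\sqrt N)$. For FWALS this confirms the expectation of \citet{HC03r} and shows that their rate is sharp.

Two other lines of work are close to ours. The first dispenses with local coefficients in fixed dimension. \citet{Pot06} found all accumulation points of the distribution of an exponentially weighted average of two models, and we borrow his subsequence formulation. \citet{DMP22} studied prior-based WALS with fixed parameters. The second line lets the dimension grow and studies prediction risk; see \citet{AK23}, \citet{CJZ26} and \citet{CY26}. We know of no earlier limiting distribution for plug-in focused weights in growing dimension.

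Section~2 sets out the model, and Section~3 reduces the choice of weights to a scalar problem. Section~4 contains the limit theorems. Section~5 shows by examples that their conditions are sharp, and Section~6 concludes. Proofs are in the appendices.

\section{Model Specification}

Consider the regression
\begin{equation}
y=X\beta+\epsilon=X_1\beta_1+X_2\beta_2+\epsilon
\end{equation}
with $N$ observations, $k_1$ core regressors $X_1$ and $k_2$ auxiliary regressors $X_2$. Let $k=k_1+k_2$, and let $x_i^\tp$ be the $i$th row of $X$. The focus is $\mu=\mu(\beta_1)$, with gradient $D$. The dimension $k_1$, the vector $\beta_1$ and the function $\mu$ are fixed. The design, the error distributions, $k_2$ and $\beta_2$ may all depend on $N$.

Write $M_1=I-X_1(X_1^\tp X_1)^{-1}X_1^\tp$, $\hat Q=X^\tp X/N$ and $U=X_2^\tp M_1X_2/N$. Following \citet{Magnus10}, let $\hat\Lambda=\Diag(U_{jj}^{-1/2})$, $\hat P=\hat\Lambda U\hat\Lambda$ and $\hat C=\hat\Lambda\hat P^{-1/2}$, so that the semi-orthogonalized regressors are $X_2\hat C$. With $\hat\Xi=(X_1^\tp X_1)^{-1}X_1^\tp X_2$, define
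\begin{equation}
K=\hat\Xi\hat C,\qquad A=N^{-1/2}\hat C^\tp X_2^\tp M_1,\qquad \Gamma=\sqrt N\,[I_{k_1}\;\;0](X^\tp X)^{-1}X^\tp .
\end{equation}
Then $AA^\tp=I$ and $\Gamma=\sqrt N(X_1^\tp X_1)^{-1}X_1^\tp-KA$, so $\Gamma A^\tp=-K$. The full-model estimator satisfies $\sqrt N(\hat\beta_{1,\full}-\beta_1)=\Gamma\epsilon$. The scaled estimates of the transformed auxiliary coefficients are
\begin{equation}
Z_N=Ay=\theta_N+\xi_N,\qquad \theta_N=\sqrt N\hat C^{-1}\beta_2,\qquad \xi_N=A\epsilon .
\end{equation}
We also put $G_N=D^\tp\Gamma\epsilon$ and $v_N=K^\tp D$, and call $v_{jN}$ the \emph{loading} of regressor $j$. Norms without a subscript are Euclidean or operator norms, and $K_j$ is the $j$th column of $K$.

\section{The Averaging Estimator and Its Dual Form}

For $w\in[0,1]^{k_2}$ and $u=\mathbf 1-w$, the weighted-average least squares estimator is
\begin{equation}\label{eq:wals}
\hat\beta_1(w)=\hat\beta_{1,\full}+N^{-1/2}K\Diag(u)Z_N .
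\end{equation}
The scaled error of the linearized focus is therefore $G_N+\sum_ju_jv_{jN}Z_{jN}$.

Let $\hat D$ be the gradient at $\hat\beta_{1,\full}$, and let $\hat v=K^\tp\hat D$ and $\hat V=\Diag(\hat v)$. An estimate $\hat\Omega$ of $\Var(X^\tp\epsilon/\sqrt N)$ yields estimates $\hat\tau^2$ of $\Var(G_N)$, $\hat\Sigma$ of $\Var(\xi_N)$, and
\[
\hat\gamma=-[-K^\tp\;\;\hat C^\tp]\,\hat\Omega\,\hat Q^{-1}[I_{k_1}\;\;0]^\tp\hat D
\]
of $-\mathrm{Cov}(\xi_N,G_N)$. \citet{Yin26} estimates $\theta_N\theta_N^\tp$ by $Z_NZ_N^\tp-\hat\Sigma$, which gives the criterion\footnote{This is the plug-in mean squared error of the limit in Theorem~2 of \citet{Yin26}. The expanded formulas (14) and (19) there have $C$ for $(C^{-1})^\tp$ in one place, the opposite sign on the last term, and a constant that omits $\Omega_{11}$. We read these as misprints.}
\begin{align}
\widehat{\mathrm{AMSE}}(w)&=u^\tp\hat V(Z_NZ_N^\tp-\hat\Sigma)\hat Vu+\hat\tau^2+u^\tp\hat V\hat\Sigma\hat Vu-2u^\tp\hat V\hat\gamma\notag\\
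&=\hat\tau^2+(\hat a^\tp u)^2-2\hat c^\tp u,\qquad \hat a_j=\hat v_jZ_{jN},\quad \hat c_j=\hat v_j\hat\gamma_j .\label{eq:amse}
\end{align}
Let $\hat w=\mathbf 1-\hat u$ be any measurable minimizer over $[0,1]^{k_2}$. The FWALS estimator is $\hat\mu=\mu(\hat\beta_1(\hat w))$. We write $\hat\mu_\full=\mu(\hat\beta_{1,\full})$ and $\hat S=\hat a^\tp\hat u$. For a linear focus, $\sqrt N(\hat\mu-\mu)=G_N+\hat S$ exactly.

The quadratic part of \eqref{eq:amse} has rank one. The duality familiar from support vector machines \citep{CV95} therefore turns the choice of weights into a scalar problem.

\begin{lem}\label{lem:dual}
$\hat S$ is the unique minimizer of
\[
F_N(s)=\frac{s^2}{2}+\sum_{j=1}^{k_2}(\hat c_j-s\hat a_j)_+ ,
\]
and $\hat S^2\le\sum_j|\hat c_j|$. Moreover, $\hat u_j=1$ if $\hat S\hat a_j<\hat c_j$, and $\hat u_j=0$ if $\hat S\hat a_j>\hat c_j$. In all cases $\hat u_j\hat a_j$ is a subgradient at $\hat S$ of $F_{N,-j}$, the function $F_N$ with the $j$th term of the sum removed.
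\end{lem}

\begin{Remark}
Every point of $[0,1]^{k_2}$ is a convex combination of vertices, and the vertices are the sub-models. For a linear focus, FWALS is thus the plug-in average over all $2^{k_2}$ subsets of the columns of $X_2\hat C$. Our results apply to that estimator as well.
\end{Remark}

\section{The Asymptotic Distribution of Focused WALS}

We work under the following assumptions.

\begin{Ass}[Design]\label{ass:design}
$X$ is nonrandom with rank $k<N$, and $\|\Gamma\|=O(1)$. The largest absolute entry $\alpha_N$ of $A$ and $\Gamma$ tends to zero.
\end{Ass}

\begin{Ass}[Errors]\label{ass:err}
The $\epsilon_i$ are independent with mean zero. Their fourth moments and their densities are bounded by a constant $C_0$. Further, $\hat\Omega=N^{-1}\sum_i\hat\sigma_i^2x_ix_i^\tp$, where the $\hat\sigma_i^2$ are one of the following:
(i) the squared full-model residuals $\hat\epsilon_i^2$;
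(ii) the pooled estimate $\|\hat\epsilon\|^2/(N-k)$, with $N-k\to\infty$;
(iii) bounded nonrandom numbers.
\end{Ass}

\begin{Ass}[Focus]\label{ass:focus}
Either $\mu$ is linear, or its gradient is Lipschitz near $\beta_1$ and $\sum_j\|K_j\|(1+|\theta_{jN}|)=o(N^{1/4})$.
\end{Ass}

For a linear focus nothing is assumed about $\beta_2$. Random regressors are handled by conditioning. Assumption~\ref{ass:design} allows $k$ to be proportional to $N$. For example, let the rows of $X$ be independent $\mathrm N(0,Q)$ with $[Q^{-1}]_{11}$ bounded, and let $\limsup k/N<1$. Then $\Gamma\Gamma^\tp-(1-k/N)^{-1}[Q^{-1}]_{11}\CP0$. Also, each normalized row of $A$ and $\Gamma$ is uniform on the sphere, so $\alpha_N=O_p(\sqrt{\log N/N})$. We do not require $\hat\Omega$ to be consistent.

Define
\begin{equation}
\gamma_N=-A\Diag(\E\hat\sigma_i^2)\Gamma^\tp D,\qquad \lambda_{\pm,N}=\sum_{j=1}^{k_2}\E(\mp v_{jN}Z_{jN})_+ ,
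\end{equation}
and extend all vectors by zeros for $j>k_2$.

\begin{Ass}[Normalization]\label{ass:norm}
The auxiliary regressors are labeled in such a way that $\lim_{m}\limsup_N\max_{j>m}|v_{jN}|=0$. For each $j$, we have $v_{jN}\to v_j$, $\gamma_{jN}\to\gamma_j$ and $\theta_{jN}\to\theta_j\in[-\infty,\infty]$. All variances and covariances of $(G_N,\xi_{1N},\xi_{2N},\dots)$ converge, and $\lambda_{\pm,N}\to\lambda_\pm\in[0,\infty]$.
\end{Ass}

Assumption~\ref{ass:norm} is no restriction. The norms $\|v_N\|$ and $\|\gamma_N\|$ are bounded, so sorting the $|v_{jN}|$ in decreasing order gives the first requirement. By a diagonal argument, every subsequence has a further subsequence along which the rest holds. A limit theorem under Assumption~\ref{ass:norm} therefore describes all accumulation points under Assumptions~\ref{ass:design}--\ref{ass:focus}.

\subsection{Plug-in Focused WALS}

Let $(G,\xi_1,\xi_2,\dots)$ be centered Gaussian with the limiting covariances, and let
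\[
\J=\{j:\ v_j\ne0,\ |\theta_j|<\infty\}.
\]
For $j\in\J$ put $Z_j=\theta_j+\xi_j$, $a_j=v_jZ_j$ and $c_j=v_j\gamma_j$. Set $\ell_\pm=\infty$ if $\lambda_\pm=\infty$, and otherwise
\begin{equation}\label{eq:ell}
\ell_\pm=\lambda_\pm-\sum_{j\in\J}\E(\mp a_j)_+\ \ge0 .
\end{equation}
With the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:F}
F(s)=\frac{s^2}{2}+\sum_{j\in\J}(c_j-sa_j)_++\ell_+s_++\ell_-s_-,\qquad S^*=\arg\min_{s\in\mathbb R}F(s).
\end{equation}
The function $F$ is lower semicontinuous and strongly convex. It is finite at zero because $\sum_j|c_j|<\infty$. Hence $S^*$ exists and is unique.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:design}--\ref{ass:norm}, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] $(G_N,\hat S)\CD(G,S^*)$, $\sqrt N(\hat\mu-\hat\mu_\full)=\hat S+o_p(1)$, and
\[
\sqrt N(\hat\mu-\mu)\CD G+S^*.
\]
\item[(b)] Jointly with (a), $\hat w_j\CD w_j^*$ for all $j\in\J$ with $\gamma_j\neq0$. Here $w_j^*=0$ if $S^*a_j<c_j$, $w_j^*=1$ if $S^*a_j>c_j$, and $w_j^*=1-F_{-j}'(S^*)/a_j$ if $S^*a_j=c_j$. The function $F_{-j}$ is $F$ with the $j$th term of the sum removed.
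\item[(c)] If $\mu$ is linear, then $N\E(\hat\mu-\mu)^2\to\E(G+S^*)^2<\infty$.
\end{enumerate}
\end{thm}

The penalty has a simple source. Consider a regressor with a small loading. Excluding it reduces the variance by an amount of order $v_{jN}^2$, but it shifts the estimated bias by $v_{jN}Z_{jN}$, which is of larger order. The criterion uses such regressors to offset the estimated bias from the important ones. The constants $\ell_\pm$ measure how much can be offset in each direction.

In fixed dimension, the same formula holds under the high-level conditions of \citet{Yin26}, which allow dependent data.

\begin{thm}\label{thm:fixed}
Let $k$ be fixed, and let $X$ be possibly random. Suppose that $\hat Q\CP Q$, $X^\tp\epsilon/\sqrt N\CD\mathrm N(0,\Omega)$ and $\hat\Omega\CP\Omega$, with $Q$ and $\Omega$ positive definite, and that $\theta_N\CP\theta\in[-\infty,\infty]^{k_2}$. Let $v$, $\gamma$ and $(G,\xi)$ be the limits of $\hat v$, $\hat\gamma$ and $(G_N,\xi_N)$. Assume either that $\mu$ is linear and $\theta_j$ is finite whenever $v_j=0$, or that $\mu$ is continuously differentiable and $\theta$ is finite. Then parts (a) and (b) of Theorem~\ref{thm:main} hold, with $\ell_\pm=\infty$ if $\mp v_j\theta_j=\infty$ for some $j$, and $\ell_\pm=0$ otherwise.
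\end{thm}

\begin{Remark}
If $\beta_2=\delta/\sqrt N$, then $\theta$ is finite and $\ell_\pm=0$. By Lemma~\ref{lem:dual}, $G+S^*$ is then the limit in Theorem~3 of \citet{Yin26}. Our argument does not need the minimizing weights to be unique, and they are not unique when some $v_j$ is zero.
\end{Remark}

\subsection{Comparison with the Full-Model Estimator}

We next ask when averaging has any first-order effect, and which limits occur. Let $\mathcal L(v,\theta,\tau_0,\ell_+,\ell_-)$ denote the law of $G+S^*$ when $\xi_0,\xi_1,\dots$ are independent $\mathrm N(0,1)$, $\gamma=v$, and $G=\tau_0\xi_0-\sum_jv_j\xi_j$. The parameters range over finite or square-summable sequences $v$, real sequences $\theta$, $\tau_0\ge0$ and $\ell_\pm\in[0,\infty]$.

\begin{thm}\label{thm:class}
Let Assumptions \ref{ass:design}--\ref{ass:focus} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:norm}, $\PP(\pm S^*>0)>0$ if and only if $\ell_\pm<\infty$ and $v_j\gamma_j>0$ for some $j\in\J$.
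\item[(b)] With the pooled variance estimate and $\|\theta_N\|_\infty=O(1)$,
\[
\sqrt N(\hat\mu-\hat\mu_\full)\CP0\quad\text{if and only if}\quad \frac{\|v_N\|_\infty}{1+\|v_N\|_1}\to0 .
\]
\item[(c)] With the pooled variance estimate and unit error variances, the possible limit laws of $\sqrt N(\hat\mu-\mu)$ are exactly the laws $\mathcal L(v,\theta,\tau_0,\ell_+,\ell_-)$.
\end{enumerate}
\end{thm}

Part (b) applies in particular when $\beta_2=0$, the case most favorable to averaging. Even if one regressor accounts for almost all of $\|v_N\|^2$, FWALS gains nothing once the remaining loadings have diverging $\ell_1$ norm.

\subsection{Comparison with the Fixed-Dimension Approximation}

Suppose that the regressors are random with covariance matrix $Q$ and that $\beta_2=\delta/\sqrt N$. Let $\Xi$ and $C$ be the versions of $\hat\Xi$ and $\hat C$ computed from $Q$. With unit error variances, Theorem~3 of \citet{Yin26} suggests the approximation
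\[
\mathcal L_N^\circ=\mathcal L(v^\circ,\theta^\circ,\tau_0,0,0),\qquad v^\circ=C^\tp\Xi^\tp D,\quad\theta^\circ=C^{-1}\delta,\quad\tau_0^2=D^\tp Q_{11}^{-1}D .
\]

\begin{thm}\label{thm:root}
Let the $x_i$ be i.i.d.\ with mean zero and covariance $Q$. Suppose that the eigenvalues of $Q$ are bounded away from zero, and that the sub-Gaussian norm of $b^\tp x_i$ is bounded uniformly over $N$ and unit vectors $b$. Let the errors be independent of $X$, have unit variances, and satisfy Assumption~\ref{ass:err} with the pooled estimate. Let $\mu$ be linear with $D\neq0$, and let $\|\delta\|^2=O(k_2)$. If $k_2=o(\sqrt N)$, then the L\'evy distance between the law of $\sqrt N(\hat\mu-\mu)$ and $\mathcal L_N^\circ$ tends to zero.
\end{thm}

\section{Examples}

Three designs show, in turn, that the rate in Theorem~\ref{thm:root}, the moment condition in Assumption~\ref{ass:err} and the rate in Assumption~\ref{ass:focus} are sharp.

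\subsection{Noise Regressor Design}

Let $k_1=1$ and $\mu=\beta_1$. Let $x_{1i},e_{i1},\dots,e_{ik_2},\epsilon_i$ be independent $\mathrm N(0,1)$. The first auxiliary regressor is $\rho x_{1i}+e_{i1}$, with $\rho>0$, and its coefficient is $\delta_1/\sqrt N$. The others are $e_{i2},\dots,e_{ik_2}$, with zero coefficients. The pooled variance estimate is used.

\begin{prop}\label{prop:noise}
Suppose that $k_2=o(N)$ and $k_2/\sqrt N\to\kappa\in[0,\infty]$. Then, with $Z=\delta_1+\xi_1$,
\[
\sqrt N(\hat\mu-\mu)\CD\xi_0-\rho\xi_1+\sgn(Z)\min\Big\{(\rho|Z|-\ell)_+,\frac{\rho}{|Z|}\Big\},\qquad \ell=\frac{\kappa}{\pi}\sqrt{1+\frac{\rho^2}{4}} .
\]
\end{prop}

The noise regressors have zero population loadings, so $\mathcal L_N^\circ$ is this law with $\ell=0$. For $\delta_1=0$, the second moment of the limit is
\[
1+\E\big[\rho|\xi_1|-\min\{(\rho|\xi_1|-\ell)_+,\rho/|\xi_1|\}\big]^2 .
\]
It is about $1+0.333\rho^2$ at $\ell=0$ and is strictly larger for every $\ell>0$. At $\ell=\infty$ it equals the full-model value $1+\rho^2$. The conclusion of Theorem~\ref{thm:root} therefore fails for every $\kappa>0$.

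\subsection{Heavy-Tailed Design}

With fewer than four moments, a few large errors can keep the penalty random.

\begin{prop}\label{prop:tails}
There is a sequence of regressions with a linear focus that satisfies Assumptions \ref{ass:design}--\ref{ass:norm}, except that the errors have uniformly bounded moments only of orders $p<4$, and for which
\[
\hat S\CD\min\{(\xi_1-\Pi)_+,1/|\xi_1|\}.
\]
Here $\xi_1\sim\mathrm N(0,1)$ and $\Pi\sim\mathrm{Poisson}(1)$ are independent. The conclusion of Theorem~\ref{thm:main}(a) fails for this sequence, whatever constant is used for $\ell_+$.
\end{prop}

\subsection{Nonlinear Focus Design}

The criterion controls the bias of $\hat\beta_1(\hat w)$ only in the direction of $\hat D$. A nonlinear focus also responds to the other directions. Let $k_1=k_2=2$, $X_1=\sqrt N[q_1\;q_2]$ and $X_2=X_1+\sqrt N[q_3\;q_4]$, where the $q_j$ are orthonormal with entries $O(N^{-1/2})$. Let the errors be independent $\mathrm N(0,1)$ with known variance. Take $\beta_1=0$, $\beta_2=(t_N,-t_N)^\tp/\sqrt N$ and $\mu(b)=b_1+b_2+b_1^2$.

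\begin{prop}\label{prop:nonlin}
If $t_N\to\infty$, then $\sqrt N(\hat\mu-\mu)=G_N+o_p(1)+t_N^2N^{-1/2}(1+o_p(1))$.
\end{prop}

In this design $\J$ is empty, so $S^*=0$. For $t_N=N^{1/4}$ the limit is $G+1$ rather than $G$. For the fixed coefficient $\beta_2=(1,-1)^\tp$, FWALS is inconsistent.

\section{Concluding Remarks}

We have described all limits of plug-in FWALS for a linear focus, with no local-to-zero condition and with as many as proportionally many auxiliary regressors. The regressors that the fixed-dimension theory leaves out act through a deterministic, asymmetric $\ell_1$ penalty. Pure noise regressors make this penalty visible when their number is of order $\sqrt N$, and beyond that order they can remove the whole benefit of averaging. Being able to compute FWALS with many controls is thus not in itself a reason to include them.

Our results in growing dimension assume independent errors with bounded densities. Dependent data are covered only for fixed $k_2$. We have also not treated averages over subsets of the original, non-orthogonalized regressors, for which Lemma~\ref{lem:dual} is not available.

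\section*{Appendix A}

The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $N$, $k_2$ or $\beta_2$. The density bound implies $\Var(\epsilon_i)\ge\underline\sigma^2=1/(12C_0^2)$. We use four published results.
\begin{itemize}
\item[(R1)] If independent variables $\epsilon_i$ have densities bounded by $C_0$, then $b^\tp\epsilon$ has a density bounded by $\sqrt2C_0/\|b\|$ \citep[Theorem~1.2]{RV15}.
\item[(R2)] Consider a sum of independent centered variables with total variance one. Its distribution function differs from the standard normal one by at most an absolute constant times the sum of the third absolute moments. This holds in the supremum norm (Berry--Esseen) and in the $L^1$ norm \citep{Gold10}.
\item[(R3)] Let finite convex functions $f_N$ converge pointwise to a finite $f$ on an open interval. If $s_N\to s$ in that interval and $f$ is differentiable at $s$, then any subgradients of $f_N$ at $s_N$ converge to $f'(s)$ \citep[Theorem~24.5]{Rock70}.
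\item[(R4)] For regressors as in Theorem~\ref{thm:root} and $k\le N$, $\E\|\hat Q-Q\|\lesssim\sqrt{k/N}$ \citep[Theorem~4.7.1]{Ver18}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The derivative of \eqref{eq:amse} with respect to $u_j$ at $\hat u$ is $2(\hat S\hat a_j-\hat c_j)$. This gives the stated values of $\hat u_j$. It follows that $-\hat u_j\hat a_j$ is a subgradient of $s\mapsto(\hat c_j-s\hat a_j)_+$ at $\hat S$. Summing over all indices shows that $0=\hat S-\sum_l\hat u_l\hat a_l$ is a subgradient of the strictly convex function $F_N$ at $\hat S$. Summing over $l\ne j$ gives the claim about $F_{N,-j}$. Finally, $\hat u_j(\hat S\hat a_j-\hat c_j)\le0$ for each $j$, so $\hat S^2\le\sum_j\hat u_j\hat c_j$.
\end{proof}

The next lemma is the variance inequality. It starts from the martingale decomposition behind the inequality of \citet{ES81}. We keep the conditional expectations in that decomposition because they smooth the kinks.

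\begin{lem}\label{lem:var}
Let $\epsilon$ satisfy Assumption~\ref{ass:err}. Let $A$ have orthonormal rows and entries with $A_{ji}^2\le1/8$. For any nonrandom $v$ and $\theta$, and $Z=\theta+A\epsilon$,
\[
\Var\Big(\sum_j(-v_jZ_j)_+\Big)\lesssim\sum_j\frac{v_j^2}{1+(\sgn(v_j)\theta_j)_+},
\]
with a constant that depends only on $C_0$.
\end{lem}

\begin{proof}
Changing the signs of rows of $A$ and of the corresponding $\theta_j$, we may assume $v_j\ge0$. Let $f=\sum_jv_j(Z_j)_-$, and let $\epsilon'$ be an independent copy of $\epsilon$. Define
\begin{gather*}
Z_j^i=Z_j-A_{ji}\epsilon_i,\qquad f^i=\sum_jv_j(Z_j^i)_-,\qquad h_i=-\sum_jv_jA_{ji}1\{Z_j^i+A_{ji}\epsilon_i'<0\},\\
\zeta_i=1+|\epsilon_i|+|\epsilon_i'|,\qquad I_{ji}=1\{|Z_j^i|\le|A_{ji}|\zeta_i\}.
\end{gather*}
If $I_{ji}=0$, then $Z_j$, $Z_j^i$ and $Z_j^i+A_{ji}\epsilon_i'$ have the same sign. In every case, $(Z_j)_--(Z_j^i)_-$ lies between $0$ and $-A_{ji}\epsilon_i$. Hence
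\[
|f-f^i-\epsilon_ih_i|\le\zeta_i\sum_jv_j|A_{ji}|I_{ji}.
\]
Let $\E_i$ denote expectation given $(\epsilon_l,\epsilon_l')_{l\le i}$, and let $p_{ji}=\E_iI_{ji}$. Since $\E_if^i=\E_{i-1}f^i$, the $i$th martingale difference of $f$ is $(\E_i-\E_{i-1})(f-f^i)$. By the Cauchy--Schwarz inequality and $\sum_jA_{ji}^2\le1$,
\begin{equation}\label{eq:mart}
\Var(f)\le\sum_i\E\big[\E_i(f-f^i)\big]^2\le2\sum_i\E(\epsilon_i^2h_i^2)+2\sum_jv_j^2\sum_i\E(\zeta_i^2p_{ji}^2).
\end{equation}

Consider the first sum. The variable $h_i$ is independent of $\epsilon_i$. It has the law of $-(A^\tp z)_i$, where $z_j=v_j1\{Z_j<0\}$. By $\|A\|\le1$ and Markov's inequality,
\[
\sum_i\E(\epsilon_i^2h_i^2)\lesssim\E\|z\|^2=\sum_jv_j^2\PP(Z_j<0)\lesssim\sum_j\frac{v_j^2}{1+(\theta_j)_+}.
\]

For the second sum, terms with $A_{ji}=0$ vanish. For the other terms let $r_{ji}=\sum_{l\ge i}A_{jl}^2$. We claim that
\begin{equation}\label{eq:two}
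p_{ji}\lesssim\frac{|A_{ji}|\zeta_i}{\sqrt{r_{ji}}},\qquad \PP(|Z_j^i|\le t)\lesssim\frac{t}{1+|\theta_j|}\quad\text{for all }t>0.
\end{equation}
The first bound is trivial if $A_{ji}^2>r_{ji}/2$. Otherwise $r_{j,i+1}\ge r_{ji}/2$, and the bound follows from (R1) applied to $\sum_{l>i}A_{jl}\epsilon_l$.

For the second bound, split the indices $l\ne i$ into two groups, each with $\sum_lA_{jl}^2\ge1/4$. Then $Z_j^i=\theta_j+Y_1+Y_2$, where $Y_1$ and $Y_2$ are independent and have bounded variances and, by (R1), bounded densities. This settles the case $|\theta_j|\le1$. If $|\theta_j|>1$ and $t>|\theta_j|/2$, the bound is trivial. In the remaining case, $|Z_j^i|\le t$ forces $|Y_1|\ge|\theta_j|/4$ or $|Y_2|\ge|\theta_j|/4$. Apply Markov's inequality to that variable and the density bound to the other. This proves \eqref{eq:two}.

Since $Z_j^i$ is independent of $\zeta_i$, the two bounds give
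\[
\E(\zeta_i^2p_{ji}^2)\lesssim\frac{|A_{ji}|}{\sqrt{r_{ji}}}\E(\zeta_i^3I_{ji})\lesssim\frac{A_{ji}^2}{\sqrt{r_{ji}}}\,\frac{\E\zeta_i^4}{1+|\theta_j|}.
\]
Finally, $\sum_iA_{ji}^2/\sqrt{r_{ji}}\le2\sum_i(\sqrt{r_{ji}}-\sqrt{r_{j,i+1}})=2$. Substituting into \eqref{eq:mart} completes the proof.
\end{proof}

The passage to the limit rests on convexity, as in \citet{KF00}. Because $F_N(s)-F_N(0)$ need not converge to $F(s)-F(0)$, we work with increments on each half-line separately. For a set $\J$ of indices, let $\J_m=\J\cap\{1,\dots,m\}$ and
\[
L^\pm_{m,N}=\sum_{j\notin\J_m}(\mp\hat a_j)_+,\qquad H_{m,N}(s)=\sum_{j\notin\J_m}|\hat a_j|\,1\{s|\hat a_j|\le|\hat c_j|\}.
\]

\begin{lem}\label{lem:conv}
Suppose that the following conditions hold.
\begin{itemize}
\item[(C1)] The finite-dimensional distributions of $(G_N,(\hat a_j,\hat c_j)_{j\in\J})$ converge to those of $(G,(a_j,c_j)_{j\in\J})$, where the $c_j$ are summable constants.
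\item[(C2)] $\lim_m\limsup_N\PP(H_{m,N}(s)>\eta)=0$ for all $s,\eta>0$.
\item[(C3)] There are constants $\ell_\pm\in[0,\infty]$ with $\lim_m\limsup_N\PP(L^\pm_{m,N}\notin O)=0$ for every neighborhood $O$ of $\ell_\pm$ in $[0,\infty]$.
\end{itemize}
Then $(G_N,\hat S)\CD(G,S^*)$, with $S^*$ as in \eqref{eq:F}. Jointly, $\hat w_j\CD w_j^*$ for every $j\in\J$ such that, almost surely, $a_jc_j\neq0$ and $c_ja_l\ne c_la_j$ for all $l\in\J\setminus\{j\}$.
\end{lem}

\begin{proof}
Collect $G_N$, $\hat S$ and all the variables $\hat a_j$, $\hat c_j$, $\hat u_j$, $L^\pm_{m,N}$ and $H_{m,N}(1/n)$ into one element of the compact metrizable space $[-\infty,\infty]^{\mathbb N}$. It suffices to identify the limit along any subsequence on which this element converges in law. By Skorokhod's theorem we may assume that the convergence is almost sure. The limits $L_m^\pm$ and $H_m(1/n)$ are nonincreasing in $m$. By (C2), (C3) and the portmanteau theorem, they decrease almost surely to $\ell_\pm$ and $0$. Fix an outcome for which all of this holds.

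Let $0<s<t$. On $[s,t]$, the function $x\mapsto(c-xa)_+-x(-a)_+$ is constant if $s|a|>|c|$, and it is always $|a|$-Lipschitz. Let $F_{m,N}$ be $F_N$ with the sum restricted to $\J_m$. For $n\ge1/s$,
\[
\big|F_N(t)-F_N(s)-\{F_{m,N}(t)-F_{m,N}(s)\}-(t-s)L^+_{m,N}\big|\le(t-s)H_{m,N}(1/n).
\]
If $\ell_+=\infty$, it follows that $F_N(t)-F_N(s)\to\infty$. If $\ell_+<\infty$, then $\sum_{j\in\J,\,j>m}(-a_j)_+\le L_m^+<\infty$ for large $m$, so $F$ is finite on $[0,\infty)$. Letting $N\to\infty$ and then $m\to\infty$ gives
\begin{equation}\label{eq:incr}
F_N(t)-F_N(s)\to F(t)-F(s).
\end{equation}

In either case, $F_N(t)>F_N(s)$ eventually whenever $(S^*)_+<s<t$. By convexity, $\hat S<t$ eventually. If $S^*>0$, then $\ell_+<\infty$, and \eqref{eq:incr} with $0<s<t<S^*$ shows that $\hat S>s$ eventually. Hence $(\hat S)_+\to(S^*)_+$. By symmetry $(\hat S)_-\to(S^*)_-$, and so $\hat S\to S^*$.

Now take $j$ as in the statement. If $S^*a_j\neq c_j$, then $\hat w_j=w_j^*$ eventually, by Lemma~\ref{lem:dual}. Otherwise $S^*\ne0$, say $S^*>0$. No other term of $F$ has a kink at $S^*$. The symmetric second differences $\{F_{-j}(S^*+h)+F_{-j}(S^*-h)-2F_{-j}(S^*)\}/h$ therefore decrease to zero term by term as $h\downarrow0$, so $F_{-j}$ is differentiable at $S^*$. By \eqref{eq:incr}, $F_{N,-j}$ converges to $F_{-j}$ on $(0,\infty)$ up to additive constants. Lemma~\ref{lem:dual} and (R3) give $\hat u_j\hat a_j\to F_{-j}'(S^*)$.
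\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the estimated coefficients.} We have $\|K\|\le\|\Gamma\|\lesssim1$ and $\hat D-D=O_p(N^{-1/2})$, with $\hat D=D$ in the linear case. Hence $\|\hat v-v_N\|\CP0$, and by Assumption~\ref{ass:focus},
\begin{equation}\label{eq:l1}
\sum_j|\hat a_j-v_{jN}Z_{jN}|\le\|\hat D-D\|\sum_j\|K_j\||Z_{jN}|=o_p(1).
\end{equation}

Next, $\hat\gamma=\tilde\gamma(\hat D)$ for the linear map $\tilde\gamma(d)=-A\Diag(\hat\sigma_i^2)\Gamma^\tp d$. In all three cases of Assumption~\ref{ass:err}, $\E\hat\sigma_i^4\lesssim1$. For nonrandom $d$, therefore,
\begin{equation}\label{eq:gam}
\E\|\tilde\gamma(d)\|^2\le\sum_i(\Gamma^\tp d)_i^2\,\E\hat\sigma_i^4\lesssim\|d\|^2 .
\end{equation}
As $k_1$ is fixed, $\|\hat\gamma\|=O_p(1)$ and $\|\hat\gamma-\tilde\gamma(D)\|\CP0$.

The mean of $\tilde\gamma_j(D)$ is $\gamma_{jN}$. To bound its variance, recall that $\Var(\epsilon^\tp B\epsilon)\lesssim\|B\|_F^2$ under bounded fourth moments. Let $M$ be the full-model residual projection and $g=\Gamma^\tp D$. In case (i), $\tilde\gamma_j(D)=-\epsilon^\tp M\Diag(A_{ji}g_i)M\epsilon$, whose variance is $\lesssim\alpha_N^2\|g\|^2$. In case (ii) the variance is $\lesssim1/(N-k)$, and in case (iii) it is zero. Thus $\hat\gamma_j\CP\gamma_j$ for every $j$.

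Since $\alpha_N\to0$, Lyapunov's theorem gives the finite-dimensional convergence of $(G_N,\xi_N)$. Also $\sum_j|v_j\gamma_j|<\infty$, by Fatou's lemma and the Cauchy--Schwarz inequality. This proves (C1).

\emph{Step 2: condition (C2).} A nonzero term of $H_{m,N}(s)$ has $s|Z_{jN}|\le|\hat\gamma_j|$ and is at most $|\hat v_j\hat\gamma_j|/s$. Take first $j\le m$ with $j\notin\J$. Either $v_j=0$ or $|Z_{jN}|\CP\infty$, so the term is $o_p(1)$. For $j>m$ and any $\eta>0$, a nonzero term has $|Z_{jN}|\le\eta$ or $|\hat\gamma_j|>s\eta$. These terms sum to at most
\[
\frac{\|\hat\gamma\|}{s}\Big(\sum_j\hat v_j^2\,1\{|Z_{jN}|\le\eta\}\Big)^{1/2}+\frac{\|\hat\gamma\|^2}{s^2\eta}\max_{j>m}|\hat v_j| .
\]
We may replace $\hat v$ by $v_N$ here at a cost of $o_p(1)$. By (R1), $\E\sum_jv_{jN}^21\{|Z_{jN}|\le\eta\}\lesssim\eta$. Letting $N\to\infty$, then $m\to\infty$, and then $\eta\to0$ proves (C2).

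\emph{Step 3: condition (C3).} By symmetry we treat only the plus sign. By \eqref{eq:l1} we may replace $L^+_{m,N}$ by $\tilde L_{m,N}=\sum_{j\notin\J_m}(-v_{jN}Z_{jN})_+$. Uniform integrability gives
\[
\E\tilde L_{m,N}\to\lambda_+-\sum_{j\in\J_m}\E(-a_j)_+ .
\]
This limit decreases to $\ell_+$ as $m\to\infty$, which also proves the inequality in \eqref{eq:ell}. With $t_{jN}=\sgn(v_{jN})\theta_{jN}$, Lemma~\ref{lem:var} gives, for large $N$,
\begin{equation}\label{eq:varL}
\Var(\tilde L_{m,N})\lesssim\sum_{j\notin\J_m}\frac{v_{jN}^2}{1+(t_{jN})_+}\lesssim1 .
\end{equation}
If $\lambda_+=\infty$, Chebyshev's inequality yields $\tilde L_{m,N}\CP\infty$ for each $m$.

Suppose now that $\lambda_+<\infty$. For $j\le m$ with $j\notin\J$, either $v_j=0$ or $t_{jN}\to+\infty$, since $v_j\neq0$ and $t_{jN}\to-\infty$ would force $\lambda_+=\infty$. These terms of \eqref{eq:varL} thus vanish in the limit. Fix $T>0$. By (R2) and $\Var(\xi_{jN})\ge\underline\sigma^2$, there is $b_T>0$ such that $\PP(\pm\xi_{jN}\le-T-1)\ge b_T$ for all $j\le k_2$ and all large $N$. Consequently,
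\begin{equation}\label{eq:bT}
\E(-v_{jN}Z_{jN})_+\ge b_T|v_{jN}|\qquad\text{whenever }t_{jN}\le T .
\end{equation}
Splitting the indices $j>m$ according to whether $t_{jN}>T$, we obtain
\[
\limsup_N\Var(\tilde L_{m,N})\lesssim\frac1T+\frac{\lambda_+}{b_T}\limsup_N\max_{j>m}|v_{jN}| .
\]
Let $m\to\infty$ and then $T\to\infty$. Chebyshev's inequality gives (C3).

\emph{Step 4: conclusion.} Lemma~\ref{lem:conv} gives $(G_N,\hat S)\CD(G,S^*)$. The covariance matrix of any finite subfamily of $(\xi_j)_{j\in\J}$ is at least $\underline\sigma^2I$. Hence, if $\gamma_j\ne0$, then almost surely $Z_j\ne0$ and $\gamma_jZ_l\neq\gamma_lZ_j$ for $l\ne j$. This gives (b).

For linear $\mu$, part (a) is now complete. Otherwise, \eqref{eq:wals} and Assumption~\ref{ass:focus} give
\[
\sqrt N\|\hat\beta_1(\hat w)-\hat\beta_{1,\full}\|\le\sum_j\|K_j\||Z_{jN}|=o_p(N^{1/4}).
\]
A Taylor expansion at $\hat\beta_{1,\full}$ yields $\sqrt N(\hat\mu-\hat\mu_\full)=\hat S+o_p(1)$. Since $\sqrt N(\hat\mu_\full-\mu)=G_N+o_p(1)$, part (a) follows.

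For (c), Lemma~\ref{lem:dual} and \eqref{eq:gam} give $\E\hat S^4\le\|v_N\|^2\E\|\hat\gamma\|^2\lesssim1$. Also $\E G_N^4\lesssim1$. Hence $(G_N+\hat S)^2$ is uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Slutsky's theorem gives (C1). For $j\notin\J$, either $v_j=0$ and $\hat a_j\CP0$, or $\hat a_j\CP v_j\theta_j=\pm\infty$. As $\hat c_j=O_p(1)$, conditions (C2) and (C3) hold with the stated $\ell_\pm$. The vector $\xi$ is nondegenerate, so Lemma~\ref{lem:conv} covers the weights as in Step 4 above. If $\mu$ is nonlinear, then $Z_N=O_p(1)$. Hence $\hat\beta_1(\hat w)-\beta_1=O_p(N^{-1/2})$, and the mean value theorem completes the proof.
\end{proof}

The remaining proofs use a \emph{canonical design}. Given $v,\theta\in\mathbb R^{k_2}$, $\tau_0>0$ and orthonormal vectors $q_0,\dots,q_{k_2}\in\mathbb R^N$, set
\begin{equation}\label{eq:canon}
X_1=\sqrt Nq_0/\tau_0,\qquad X_2=X_1v^\tp+\sqrt N[q_1\;\cdots\;q_{k_2}],\qquad\beta_2=\theta/\sqrt N,\qquad\mu=\beta_1 .
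\end{equation}
Then $\hat C=I$, $v_N=v$, $\theta_N=\theta$, the rows of $A$ are $q_1^\tp,\dots,q_{k_2}^\tp$, and $\Gamma=\tau_0q_0^\tp-v^\tp A$. Unless stated otherwise, the $q_j$ come from the discrete cosine basis, whose entries are at most $\sqrt{2/N}$ in absolute value. Assumption~\ref{ass:design} then holds if $\tau_0$ and $\|v\|$ are bounded and $k_2=o(N)$.

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) Consider the plus sign. If $\ell_+=\infty$, then $S^*\le0$. If all $c_j\le0$, then $F\ge0=F(0)$, so $S^*=0$.

Conversely, let $\ell_+<\infty$ and $c_j>0$. Then $\sum_{l\in\J}(-a_l)_+$ has finite mean, and the right derivative of $F$ at zero is at most
\[
\ell_+-a_j+\sum_{l\in\J,\,l\ne j}(-a_l)_+ .
\]
The covariance of $(\xi_l)_{l\in\J}$ is at least $\underline\sigma^2I$. We may therefore represent $\xi_j$ as containing an additive $\mathrm N(0,\underline\sigma^2)$ component that is independent of the rest of $\xi_j$ and of all other $\xi_l$. The displayed bound is then negative with positive probability, and on that event $S^*>0$.

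(b) It suffices to argue along subsequences on which Assumption~\ref{ass:norm} holds and $\|v_N\|_\infty$ and $\|v_N\|_1$ converge in $[0,\infty]$. With the pooled estimate, $\gamma_N=(\E\hat\sigma_1^2)v_N$ and $\E\hat\sigma_1^2\ge\underline\sigma^2$. Thus $c_j>0$ for all $j\in\J$. As $\theta_N$ is bounded, $\J$ is empty exactly when $\|v_N\|_\infty\to0$. By \eqref{eq:bT} and $\E|Z_{jN}|\lesssim1$, both $\lambda_{+,N}$ and $\lambda_{-,N}$ are of exact order $\|v_N\|_1$. By part (a), $S^*=0$ almost surely if and only if $\|v_N\|_\infty\to0$ or $\|v_N\|_1\to\infty$. Since $\|v_N\|_\infty$ is bounded, this is the stated condition.

(c) With unit variances, $\gamma_N=v_N$, $\Var(\xi_N)=I$ and $\mathrm{Cov}(\xi_N,G_N)=-v_N$. Every limit in Theorem~\ref{thm:main} therefore has the stated form.

Conversely, fix the parameters and discard zero loadings. Use \eqref{eq:canon} with standard normal errors and with $\tau_0+1/N$ in place of $\tau_0$. Include the first $\lfloor\sqrt N\rfloor$ pairs $(v_j,\theta_j)$, or all of them if there are fewer. Add the two pairs $(1/N,\mp N\min\{\ell_\pm,N\})$. Then $\lambda_\pm=\ell_\pm+\sum_j\E(\mp a_j)_+$.

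If the series converges, Theorem~\ref{thm:main} returns the prescribed $\ell_\pm$. If it diverges, then $\sum_j(\mp a_j)_+=\infty$ almost surely, because the terms are independent and have summable variances. In that case $F$ is infinite on the corresponding open half-line for every value of $\ell_\pm$. In both cases the limit is the prescribed law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}]
Let $r_N=\sqrt{k/N}$. On symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$, inversion and the square root are Lipschitz in operator norm, with constants free of the dimension. Taking the diagonal part is a contraction. By (R4), the errors $\hat\Xi-\Xi$, $\hat C-C$, $\hat C^{-1}-C^{-1}$ and $\hat Q^{-1}-Q^{-1}$ therefore have norms $O_p(r_N)$.

A union bound over a $1/2$-net of the sphere gives $\max_i\|x_i\|^2=O_p(k+\log N)$. The $i$th columns of $A$ and $\Gamma$ are $[-K^\tp\;\;\hat C^\tp]x_i/\sqrt N$ and $[I_{k_1}\;\;0]\hat Q^{-1}x_i/\sqrt N$. Hence, for any $k=o(N)$,
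\begin{equation}\label{eq:rates}
\|v_N-v^\circ\|=O_p(r_N),\qquad\|\theta_N-\theta^\circ\|=O_p(r_N\|\delta\|),\qquad\alpha_N=O_p\Big(\sqrt{\frac{k+\log N}{N}}\Big).
\end{equation}
In addition, $\|\Gamma\|^2\le\|\hat Q^{-1}\|$ and $\Var(G_N\mid X)=\tau_0^2+\|v^\circ\|^2+o_p(1)$.

Now consider the canonical design with parameters $(v^\circ,\theta^\circ,\tau_0)$, standard normal errors and $\hat\sigma_i^2=1$. There $\sqrt N(\hat\mu-\mu)$ has exactly the law $\mathcal L_N^\circ$, by Lemma~\ref{lem:dual}. Let $\lambda^\circ_{\pm,N}$ refer to this design, and let $\lambda_{\pm,N}$ refer to the actual design given $X$. By the $L^1$ form of (R2), replacing $\xi_{jN}$ by a standard normal variable changes the expectation of a $1$-Lipschitz function by $\lesssim\alpha_N$. Therefore
\[
|\lambda_{\pm,N}-\lambda^\circ_{\pm,N}|\lesssim\|v_N-v^\circ\|\big(\|\theta_N\|+\sqrt{k_2}\big)+\|v^\circ\|\|\theta_N-\theta^\circ\|+\alpha_N\sqrt{k_2}\|v^\circ\| .
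\]
By \eqref{eq:rates}, the right side is $O_p(\sqrt{k(k+\log N)/N})=o_p(1)$.

Label the regressors by decreasing $|v_j^\circ|$. Every subsequence has a further subsequence along which the canonical design satisfies Assumption~\ref{ass:norm} and all the differences above tend to zero almost surely. Along it, for almost every sequence of designs, both models satisfy the assumptions of Theorem~\ref{thm:main} with the same limiting parameters. By dominated convergence, the unconditional law of $\sqrt N(\hat\mu-\mu)$ has the same weak limit as $\mathcal L_N^\circ$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $\iota$ be the first unit vector. Here $v^\circ=\rho\iota$, $\theta^\circ=\delta_1\iota$ and $\tau_0=1$. By \eqref{eq:rates}, $\|v_N-\rho\iota\|$ and $\|\theta_N-\delta_1\iota\|$ are $O_p(r_N)$, and $\alpha_N\CP0$. We apply Theorem~\ref{thm:main} conditionally on $X$ along subsequences, as in the previous proof, with $\J=\{1\}$.

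By (R2), $\E[(\mp v_{jN}Z_{jN})_+\mid X]=|v_{jN}|\{(2\pi)^{-1/2}+o_p(1)\}$ uniformly in $j\ge2$. It remains to evaluate $\sum_{j\ge2}|v_{jN}|$. This sum is $O_p(k_2/\sqrt N)$, which settles the case $\kappa=0$.

Let $\kappa>0$, and let $E$ be the matrix $(e_{ij})$, with columns $E_j$. Then $U=E^\tp M_1E/N$ and $\hat\Xi^\tp=\rho\iota+E^\tp X_1/\|X_1\|^2$. Let $U_0$ be the off-diagonal part of $U$. Both $U_0$ and $\hat\Lambda-I$ have norm $O_p(r_N)$, and $\hat P=I+\hat\Lambda U_0\hat\Lambda$. Thus $\hat P^{-1/2}=I-U_0/2+O_p(r_N^2)$ in operator norm, and
\[
v_N=\hat P^{-1/2}\hat\Lambda\hat\Xi^\tp=\rho\hat\Lambda_{11}\iota-\frac{\rho}{2}U_0\iota+\frac{E^\tp X_1}{\|X_1\|^2}+R,\qquad\|R\|=O_p(r_N^2).
\]
For $j\ge2$ this reads $v_{jN}=E_j^\tp b+R_j$, where
\[
b=\frac{X_1}{\|X_1\|^2}-\frac{\rho M_1E_1}{2N},\qquad N\|b\|^2\CP1+\frac{\rho^2}{4}.
\]
Given $b$, the variables $E_j^\tp b$ with $j\ge2$ are independent $\mathrm N(0,\|b\|^2)$. Also $\|R\|_1\le\sqrt{k_2}\|R\|=o_p(k_2/\sqrt N)$. The law of large numbers gives
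\[
\sum_{j\ge2}|v_{jN}|=\frac{k_2}{\sqrt N}\Big\{\sqrt{\frac2\pi}\sqrt{1+\frac{\rho^2}{4}}+o_p(1)\Big\}.
\]
Hence $\ell_+=\ell_-=\ell$. Minimizing $s^2/2+(\rho^2-s\rho Z)_++\ell|s|$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
For $r=1,2,\dots$, let $b=2^r$, $n=br^2$, $N=2nb$ and $k_2=nb+1$. We use \eqref{eq:canon} with $\tau_0=1$, the pooled variance estimate, and the following vectors.

The vectors $q_0$ and $q_1$ are orthonormal, are supported on the last $nb$ observations, and have entries $\pm(nb)^{-1/2}$ there. The first $nb$ observations are divided into $n$ blocks of length $b$. Each block carries $b$ of the remaining $q_j$, namely the rows of the Sylvester--Hadamard matrix divided by $\sqrt b$. The first column of that matrix consists of ones, and every other column is balanced in sign.

Take $(v_{1N},\theta_{1N})=(1,0)$, and $(v_{jN},\theta_{jN})=(1/(br),2r)$ for $j\ge2$. Then $\|v_N\|^2=2$, and the entries of $\Gamma$ are $O(n^{-1/2})$. Thus Assumption~\ref{ass:design} holds.

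The errors are independent $\mathrm N(0,1)$ variables plus independent jumps. Jumps occur only at observations that lie in a block and are not its first. At each such observation the jump equals $4\sqrt n$ or $-4\sqrt n$ with probability $1/(2nb)$ each, and is zero otherwise. Its $p$th absolute moment is $4^pn^{p/2-1}/b$, which tends to zero for every $p<4$. The error densities are bounded. The residuals, $G_N$ and $\xi_{1N}$ do not involve the jumps, and $\hat\sigma_i^2\CP1$. Assumption~\ref{ass:norm} holds along a subsequence, with $\J=\{1\}$, $v_1=\gamma_1=1$ and $\lambda_-=\infty$.

The number of jumps converges in law to $\Pi$. With probability tending to one, the jumps fall in different blocks. Condition on such a configuration with $d$ jumps. Uniformly in $j\ge2$, the Gaussian part of $\xi_{jN}$ is $O_p(\sqrt r)$. A jump adds $4r$ to half of the $Z_{jN}$ in its block and subtracts $4r$ from the other half. Hence, with probability tending to one, $|Z_{jN}|\ge r$ for all $j\ge2$, and so $H_{m,N}(s)=0$. Moreover,
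\[
L^+_{m,N}=d\cdot\frac b2\cdot\frac{2r}{br}+o_p(1)=d+o_p(1),\qquad L^-_{m,N}\CP\infty .
\]
Lemma~\ref{lem:conv} gives the conditional limit $\min\{(\xi_1-d)_+,1/|\xi_1|\}$. Averaging over $d$ gives the stated law.

Theorem~\ref{thm:main}(a) would instead give $\min\{(\xi_1-\ell_+)_+,1/|\xi_1|\}$ with a constant $\ell_+$. If $\ell_+>0$, this variable is bounded by a constant less than one, whereas the support of the mixture contains one. If $\ell_+=0$, it is positive with probability $1/2$, whereas the mixture is positive with smaller probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonlin}]
Here $K=\hat C=I$ and $\hat\gamma=\hat v=\hat D\CP(1,1)^\tp$. Hence $\hat c\CP(1,1)^\tp$ and $\hat a/t_N\CP(1,-1)^\tp$. Lemma~\ref{lem:conv} with empty $\J$ gives $\hat S\CP0$.

With probability tending to one there is a feasible $\bar u$ with $\hat a^\tp\bar u=0$, and it can be chosen so that $\bar u\CP(1,1)^\tp$. Comparing the values of \eqref{eq:amse} at $\hat u$ and $\bar u$ gives $\hat c^\tp\hat u\ge\hat c^\tp\bar u\CP2$. Therefore $\hat u\CP(1,1)^\tp$. Since $\mu$ is quadratic,
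\[
\sqrt N(\hat\mu-\hat\mu_\full)=\hat S+\hat u_1^2Z_{1N}^2/\sqrt N .
\]
The claim follows from $Z_{1N}/t_N\CP1$ and $\sqrt N(\hat\mu_\full-\mu)=G_N+o_p(1)$.
\end{proof}

\end{document}
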